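# The sample complexity of identifiable phylogenetic birth–death models

Claude

*Autonomous unpublished manuscript*

**Louca and Pennell showed that infinitely many "congruent" histories of speciation and extinction generate the same distribution of extant timetrees. Legried and Terhorst responded that histories with $K$ constant pieces are identifiable from about $8K$ tips, and asked how accurately they can be estimated. We answer this question for bounded rates and unknown breakpoints. The speciation history and the average extinction rate can be consistently estimated from $n$ tips if and only if $n$ grows faster than $K^3/\log K$. For the extinction history, the threshold is $K^3$. Below the first threshold congruence returns in full: no test does better than guessing at deciding which of two congruent histories a $K$-piece history is close to. We also determine the minimax error, which has order $K(\log n/n)^{1/3}$ for few pieces and $K/(n\log n)^{1/3}$ for many. Finally, we study piecewise constant fits to a smooth history. On a large tree, and wherever the breakpoints are placed, a fine maximum likelihood fit cannot show an acceleration of speciation, and it shows a slowdown only if it estimates zero extinction somewhere.**

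identifiability | birth–death models | congruence | minimax estimation

> **Significance.** Piecewise constant birth–death models are a standard tool for reading speciation and extinction from phylogenies, and their identifiability is a main reason to trust them. We determine how large a phylogeny must be for that guarantee to be usable. The requirement is nearly cubic in the number of pieces, and it binds every statistical method. We also prove that these models distort smooth histories in a predictable direction.

Birth–death (BD) models are used to infer past rates of speciation and extinction from dated phylogenies of living species (1, 2). Louca and Pennell (3) (hereafter LP) showed that smooth rates cannot be recovered in this way, because each history is congruent to infinitely many others with the same likelihood. Legried and Terhorst (4) (hereafter LT) then proved that the widely used piecewise constant models escape this obstruction, with a number of tips linear in the number of pieces. They cautioned that identifiability does not guarantee good estimates, and posed the problem of finding the finite-sample accuracy and rate of convergence.

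Later work has extended identifiability to piecewise polynomials, together with lower bounds for hypothesis testing (5). It has also shown that fossils (6) or information on hidden births (7) restore identifiability. Whether restricting the rates solves the problem in practice remains disputed (8–10). To our knowledge, no matching upper and lower bounds have been given on the amount of data that a $K$-piece model requires.

In this paper we give such bounds. Our main result is that congruence is resolved at a sample size of order $K^3/\log K$, and not before. The lower bound hides an arbitrary congruent change behind many small rate shifts. The upper bound uses an estimator that works even when individual pieces are too short for their extinction rates to be estimated. We then ask what happens when the piecewise constant model is only an approximation, and find a rigorous mechanism for the zero extinction estimates discussed in ref. 11.

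## 1. Preliminaries

Age $t$ runs backward from the present, and the period under study is $[0,1]$. A *history* is a pair $\theta=(\lambda,\mu)$ of bounded, piecewise continuous speciation and extinction rates, with $\lambda>0$ and $\mu\ge0$. Each living species is sampled with a fixed, known probability $\rho\in(0,1]$.

Let $r=\lambda-\mu$, and let $p(t)$ be the probability that a lineage alive at age $t$ has a sampled descendant. The *pulled rate* is $b=\lambda p$, and

$$p'=(r-b)p,\qquad p(0)=\rho. \tag{1}$$

In the extant timetree, each lineage splits independently at rate $b(t)$ (1, 3). Two histories are *congruent* if they have the same pulled rate.

We observe the part of a timetree younger than age 1, and condition on the number $m$ of its lineages at that age. Let $\tau_1>\tau_2>\cdots$ be the branching ages and $Z(t)=m+\#\{i:\tau_i>t\}$ the number of lineages. The topology is uninformative, and the branching ages have density

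$$\prod_i Z(\tau_i)\,b(\tau_i)\cdot\exp\Big(-\int_0^1 bZ\,dt\Big). \tag{2}$$

The number of tips $n=Z(0)$ is a sum of $m$ independent geometric variables with mean $\exp\int_0^1 b$. Hence

$$n\ge m,\qquad \mathbb P(n>C_0m)\le e^{-m}, \tag{3}$$

where $C_0$ depends only on an upper bound for $b$. We state results in terms of $m$, which has the same order as $n$.

Given their number, the unordered branching ages are independent with density proportional to $b(t)\exp(-\int_0^t b)$. The same is true of a tree with a single origin at age 1 conditioned on its size, as in LT. Such a tree can be simulated by subsampling our branching ages, so our lower bounds apply to it too.

On an interval where $\lambda$ and $\mu$ are constant, Eq. 1 gives

$$b'=b(r-b). \tag{4}$$

Conversely, suppose that on each interval of a finite partition, $r$ is constant and $b>0$ solves Eq. 4. Put

$$p(t)=\rho\exp\int_0^t(r-b),\qquad \lambda=b/p,\qquad \mu=\lambda-r. \tag{5}$$

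Then $\lambda$ and $\mu$ are constant on each interval. If $\mu\ge0$, they form a history with pulled rate $b$.

**Definition 1:** Fix $B\ge2$. The class $\mathcal I_K$ consists of all histories in which $\lambda$ and $\mu$ take values in $[1/B,B]$ and are each piecewise constant with at most $K$ pieces.

This is LT's class with bounded rates. The breakpoints are unknown and need not be shared by the two rates.

**Definition 2 (minimax risk):** Write $\bar\mu=\int_0^1\mu$, and let

$$\mathcal R_\lambda=\inf_{\hat\lambda}\sup_{\theta\in\mathcal I_K}\mathbb E\|\hat\lambda-\lambda\|_1,\qquad 
\mathcal R_\mu=\inf_{\hat\mu}\sup_{\theta\in\mathcal I_K}\mathbb E\|\hat\mu-\mu\|_1,\qquad
\mathcal R_{\bar\mu}=\inf_{T}\sup_{\theta\in\mathcal I_K}\mathbb E|T-\bar\mu|,$$

where the infima are over all estimators.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on quantities declared fixed, but not on $m$, $K$, or the breakpoints. We write $x\asymp y$ if $cy\le x\le Cy$.

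## 2. Results

**A. The Result of Legried and Terhorst.** We first recall the theorem that motivates ours. It is not used in the proofs.

**Theorem (LT).** *For fixed $\rho$, BD models whose rates have $K$ constant pieces are identifiable from timetrees with more than $8K$ branching events.*

This says that distinct histories have distinct likelihood functions. It leaves open how far apart the resulting distributions are.

**B. Optimal Rates of Convergence.** The following is our main result.

**Theorem 3.** *Fix $\delta\in(0,1/6)$. For all large $m$,*

$$\mathcal R_\lambda\asymp\mathcal R_{\bar\mu}\asymp
\begin{cases}
K\left(\dfrac{\log m}{m}\right)^{1/3}, & 3\le K\le m^{1/6-\delta},\\[3mm]
\min\left\{1,\dfrac{K}{(m\log m)^{1/3}}\right\}, & K\ge m^{1/6+\delta}.
\end{cases}$$

*For intermediate $K$, both risks lie between the two expressions, up to constants. Maximum likelihood attains the first rate.*

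The thresholds for consistency hold without any exceptional range.

**Theorem 4.** *Let $m\to\infty$ and $K=K_m\ge3$.*

1) *Each of $\mathcal R_\lambda$ and $\mathcal R_{\bar\mu}$ tends to zero if and only if $K^3/\log K=o(m)$.*
2) *$\mathcal R_\mu$ tends to zero if and only if $K^3=o(m)$.*

Thus even one number, the average extinction rate, requires a nearly cubic sample size.

**C. Congruence Persists Below the Threshold.** A minimax bound could be driven by a few exceptional histories. The next theorem shows that the same threshold governs every pair of smooth congruent histories.

**Theorem 5.** *Fix distinct, congruent, continuously differentiable histories $\theta_0,\theta_1$ with rates in $(1/B,B)$, and fix $0<\epsilon<\|\lambda_0-\lambda_1\|_1/4$. Let $H_j$ be the set of histories in $\mathcal I_K$ whose rates are uniformly within $\epsilon$ of those of $\theta_j$. Define the error of a test of $H_0$ against $H_1$ as the sum of its two worst-case error probabilities. There are constants $c,C$ such that, as $m\to\infty$,*

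1) *if $K^3\ge Cm\log m$, the infimum of the error over all tests tends to 1;*
2) *if $K^3\le cm\log m$, it tends to 0.*

A test that ignores the data has error 1. In the first regime, therefore, knowing that the history has $K$ pieces does not help to choose between the two scenarios, however different they are biologically.

The lower bounds in Theorems 3–5 are proved in Appendix A and the upper bounds in Appendix B.

*Sketch of proof.* Since $\log b=\log\lambda+\log p$ and $p$ is continuous, the jumps of $\log b$ belong to $\lambda$ and its slopes belong to $p$. The task is to separate the two. A slope over an interval of length $h$ is measured with variance of order $1/(mh^3)$, which explains the cube.

For the lower bound, we construct a signed measure on small jumps whose effect on the likelihood imitates differentiation. Changing a slope, while changing the intensity of random jumps by this measure, leaves the distribution of the tree almost unchanged. This takes about $(m\log m)^{1/3}$ jumps per unit time.

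For the upper bound, we estimate sines of the local slope. A sine is bounded, so a cell containing a jump contributes a bounded bias, and the jumps need not be located. The variance per cell is at most $\exp(C/(mh^3))$, which can be averaged away down to $h\asymp(m\log m)^{-1/3}$. A Fourier series then recovers $\log p$. ■

Related ideas appear in the estimation of nonsmooth functionals in Gaussian noise, where matched priors and unbiased estimates of smooth surrogates produce logarithmic gains (12, 13). A similar transition between sparse and dense regimes occurs in ref. 14. Our signed measure comes from Boas's differentiation formula (15), with a Gaussian multiplier as in ref. 16.

**D. Piecewise Constant Fits to Smooth Histories.** LT observed that any smooth history can be approximated by identifiable ones, and asked whether that makes it inferable. Theorem 5 addresses fits with many pieces. We now consider fits with fewer.

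Fix a true history $(\lambda_0,\mu_0)$ with $\lambda_0'$ and $\mu_0$ Lipschitz. Let $a$ be its pulled rate, and let

$$g=a+a'/a=\lambda_0-\mu_0+\lambda_0'/\lambda_0$$

be its pulled diversification rate (3). Fix any $R$ such that $|g|$, $|\lambda_0-\mu_0|$, and $|\log a|$ are at most $R-1$.

**Definition 6:** Given $0=t_0<\dots<t_K=1$, consider the histories that are constant on each *epoch* $[t_k,t_{k+1})$ and satisfy $|r(t_k)|\le R$ and $|\log b(t_k)|\le R$ for $k<K$. A *fit* is any maximizer of Eq. 2 among them.

The bound $R$ ensures that a fit exists even when some epochs are very short.

**Theorem 7.** *For large $m$, with probability at least $1-1/m$, the following hold simultaneously for every partition and every fit $(\hat\lambda,\hat\mu)$. Put*

$$\varepsilon=\max_k(t_{k+1}-t_k)+K(\log m/m)^{1/3}.$$

1) *$\hat\lambda$ is within $C\varepsilon$, in $L^1[0,1]$, of a function that never increases toward the present.*
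2) *If $\hat\mu>0$ on $[t_k,1)$, then $\hat\lambda$ is within $C\varepsilon$ of a constant in $L^1[t_k,1]$.*
3) *If $\max g>\lambda_0(0)$ and $\varepsilon\le c$, then $\hat\mu$ is exactly zero on some epoch.*

The proof is in Appendix C. Because the statement is simultaneous, the number and positions of the breakpoints may be chosen from the data by any rule.

For example, if $\lambda_0(t)=e^{-t}$, speciation accelerates toward the present, and no sequence of fits with $\varepsilon\to0$ recovers it. If $\lambda_0(t)=e^t$ and $\mu_0=1$, then $g=e^t$. With probability tending to one, every such fit reports an epoch without extinction.

## 3. Discussion

Identifiability of the $K$-piece model needs at most of order $K$ tips, but estimation within it needs of order $K^3/\log K$. For the 50-piece models illustrated by LT, $8K$ is 400, whereas $K^3/\log K$ is about 32,000. Our constants are not explicit, so this comparison shows only the scaling. The lower bounds apply to all procedures, including Bayesian ones. They are worst-case statements about the class, and two fully specified step functions may be easier to tell apart.

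The results support part of each position in the debate over restricted models (4, 8–10). If the true rates have few enough pieces, they can be recovered. However, the recovery rests on the assumption that speciation is exactly constant between shifts. Theorem 5 shows that uniformly tiny shifts can erase the information this assumption provides. Theorem 7 shows that gradual change is misread. Inferred slowdowns (17) and zero extinction estimates (11) are both common in empirical work. Louca and Pennell (11) attributed the zeros to fits being drawn toward congruent histories with negative extinction. Part 3 of Theorem 7 gives an explicit condition under which zeros must occur.

Several questions remain. Near $K=m^{1/6}$, our bounds differ by a factor of $(\log m)^{2/3}$. Theorem 7 does not cover shrinkage priors or fits that hold extinction constant. We have also assumed that the timetree is known and that all samples are taken at the present.

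## Appendix A. Proofs of the Lower Bounds

We use a standard reduction (18). Suppose two priors give distributions of the tree whose total variation distance tends to zero. Then every test between their supports has error at least $1-o(1)$. If a target differs by at least $\Delta$ between the supports, its minimax risk is at least $c\Delta$.

**Lemma 8.** *Let $h>0$, let $L\ge1$ be an integer, and put $\eta=\pi Lh$ and $\kappa=1/(4\eta h)$. There is a finitely supported signed measure $\sigma$ on $[-\eta,\eta]$, with $\sigma(\mathbb R)=0$ and $|\sigma|(\mathbb R)\le1/h$, such that*

$$\Big|G'(0)-\int G\,d\sigma\Big|\le \frac4\eta\, e^{-\pi L/4}$$

*whenever $G$ is analytic near the square $|x|,|y|\le\eta$ and satisfies $|G(x+\mathrm iy)|\le e^{\kappa y^2}$ on it.*

*Proof:* For $-L\le j<L$, place mass $(-1)^jh\,x_j^{-2}e^{-\kappa x_j^2}$ at $x_j=(j+\frac12)\pi h$. This measure is odd. Its total variation is at most $1/h$, because $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2$. Integrating around the square, the residue theorem gives

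$$G'(0)-\int G\,d\sigma=\frac1{2\pi\mathrm i}\oint\frac{G(z)e^{-\kappa z^2}}{z^2\cos(z/h)}\,dz .$$

On the boundary, $|\cos(z/h)|\ge e^{|y|/h}/3$ and $2\kappa y^2\le|y|/(2h)$. The modulus of the integrand is therefore at most

$$3\eta^{-2}e^{-\kappa x^2-|y|/(2h)}\le3\eta^{-2}e^{-\pi L/4}.$$

The perimeter is $8\eta$, and the claim follows. ■

The next proposition says that the net diversification rate can be hidden completely. By *block* $k$ we mean $[kh,(k+1)h)$.

**Proposition 9.** *Fix a positive continuous function $a$ on $[0,1]$. There is a sequence $h\asymp(m\log m)^{-1/3}$, with $1/h$ an integer, having the following property. Let $J=J_m\to\infty$ with $Jh\le1$. To each $\mathbf r=(r_0,\dots,r_{J-1})\in[-B,B]^J$ one can associate a random positive function $b$ such that, uniformly in $\mathbf r$:*

1) *On block $k<J$, $b$ solves Eq. 4 with $r=r_k$ between finitely many jumps. Beyond age $Jh$, $b=a$.*
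2) *With probability tending to one, $\sup|b/a-1|=o(1)$, and the jumps and the ends of these blocks cut $[0,1]$ into at most $3BJ$ intervals.*
3) *If $Q_{\mathbf r}$ is the distribution in Eq. 2 averaged over $b$, then the total variation distance between $Q_{\mathbf r}$ and $Q_{\mathbf r'}$ tends to zero, uniformly in $\mathbf r,\mathbf r'$.*

*Proof:* Take $L=\lceil\log m\rceil$ and $h\sim c_0(m\log m)^{-1/3}$, where $c_0$ is a small constant chosen below. Let $\eta,\kappa,\sigma$ be as in Lemma 8.

Independently for each $k<J$, let $Y_k(s)$, $0\le s<h$, be $r_ks$ plus a compound Poisson process with jump intensity

$$ds\otimes\big(B|\sigma|-r_k\sigma\big)(dx).$$

This intensity is nonnegative and has total mass at most $B$. Define

$$b(kh+s)=\frac{a(kh)\,e^{Y_k(s)}}{1+a(kh)\int_0^se^{Y_k}}, \tag{6}$$

and put $b=a$ beyond $Jh$. Between jumps, $b'/b=r_k-b$, which proves part 1.

Let $\mathcal G$ be the event that every block has fewer than $L$ jumps. Then $\mathbb P(\mathcal G^c)\le JB^L/L!=o(m^{-2})$. On $\mathcal G$ we have $|Y_k|\le Bh+L\eta=o(1)$, so $b/a\to1$ uniformly. By Chebyshev's inequality, there are at most $2BJ$ jumps in all with probability tending to one. This proves part 2.

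For part 3, choose $C_0$ in Eq. 3 for the bound $b\le2\sup a$. It suffices to compare the probabilities of events $A\subset\{n\le C_0m\}$. Let $F(Y)$ be the probability of $A$ given the paths $Y=(Y_k)$. By Eq. 6, $F$ depends on $\mathbf r$ only through $Y$, and $Q_{\mathbf r}(A)=\mathbb EF(Y)$.

*Step 1: differentiation.* Perturb $Y_k$ in a bounded direction $\zeta$. By Eq. 6, the derivative $\dot w$ of $\log b$ is linear in $\zeta$ and satisfies $|\dot w|\le2\|\zeta\|_\infty$. By Eq. 2, the derivative of $F$ is

$$\mathbb E\Big[\mathbf 1_A\Big(\sum_i\dot w(\tau_i)-\int\dot w\,bZ\,dt\Big)\,\Big|\,Y\Big]. \tag{7}$$

Stopping the tree when $Z$ first exceeds $C_0m$ shows that $\mathbb E[\mathbf 1_A\int bZ\mid Y]\le C_0m$. Thus Eq. 7 has absolute value at most $4C_0m\|\zeta\|_\infty$, for every $Y$.

Let $G_{k,s}(x)$ be the value of $F$ after adding $x\mathbf 1_{[s,h)}$ to $Y_k$. We claim that

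$$\frac{\partial Q_{\mathbf r}(A)}{\partial r_k}=\int_0^h\mathbb E\Big[G_{k,s}'(0)-\int G_{k,s}\,d\sigma\Big]ds. \tag{8}$$

The first term comes from the drift, by Eq. 7 and Fubini's theorem, since the identity function on $[0,h)$ equals $\int_0^h\mathbf 1_{[s,h)}\,ds$.

The second term comes from the jump intensity. If a Poisson process $\Pi$ has a finite intensity that is affine in a parameter, with derivative $\dot\nu$, then for bounded $f$ the derivative of $\mathbb Ef(\Pi)$ is $\int\mathbb E[f(\Pi+\delta_z)-f(\Pi)]\,\dot\nu(dz)$ (ref. 19, chapter 19). Here $\dot\nu=-ds\otimes\sigma$, and $\sigma(\mathbb R)=0$. Both terms are obtained by differentiating the Poisson series termwise, which the bound on Eq. 7 permits.

*Step 2: analytic continuation.* Eqs. 2 and 6 define $G_{k,s}(z)$ as an analytic function of $z=x+\mathrm iy$ for $|y|<\pi/2$. Indeed, the denominator in Eq. 6 has the form $\alpha+\beta e^{\mathrm iy}$ with $\alpha\ge1$ and $\beta\ge0$, and $A$ involves a bounded number of branching ages.

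The resulting complex rate $b_z$ is real outside block $k$, and $|\arg b_z|\le|y|$ inside it. On $\mathcal G$, for $|x|,|y|\le\eta$ and large $m$, also $|b_z|\le2\sup a$. The modulus of Eq. 2 at $b_z$ is the probability density for the real rate $|b_z|$, multiplied by

$$\exp\int\big(|b_z|-\operatorname{Re}b_z\big)Z\,dt .$$

On $A$, this factor is at most $\exp(Cmhy^2)$. Hence $|G_{k,s}(z)|\le\exp(Cmhy^2)$ on $\mathcal G$. Choose $c_0$ so small that $Cmh\le\kappa=1/(4\pi Lh^2)$.

*Step 3: conclusion.* Apply Lemma 8 on $\mathcal G$, and the bound on Eq. 7 on $\mathcal G^c$. The expectation in Eq. 8 has absolute value at most

$$\frac4\eta\, m^{-\pi/4}+\mathbb P(\mathcal G^c)\Big(4C_0m+\frac1h\Big)=o(1),$$

uniformly in $A,k,s,\mathbf r$, because $\pi/4>1/3$. Changing the coordinates of $\mathbf r$ one at a time gives $|Q_{\mathbf r}(A)-Q_{\mathbf r'}(A)|\le2BJh\cdot o(1)=o(1)$. ■

*Proof of Theorem 5, part 1:* Let $a$ be the common pulled rate and take $J=1/h$. For $j=0,1$, apply Proposition 9 with $r_k=(\lambda_j-\mu_j)(kh)$, and define a random history by Eq. 5.

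On the event in part 2 of the proposition, $b\to a$ and $r\to\lambda_j-\mu_j$ uniformly. By Eqs. 1 and 5, the random history converges uniformly to $\theta_j$. It has at most $3B/h\le K$ pieces if $C$ is large, so it belongs to $H_j$. Conditioning on this event changes $Q_{\mathbf r}$ by $o(1)$. We obtain priors on $H_0$ and $H_1$ to which the reduction applies. ■

For the remaining lower bounds we perturb the history $\lambda=\mu=1$, whose pulled rate is $a(t)=\rho/(1+\rho t)$. Let $U\subset[0,1/10]$ be a union of blocks and $\alpha\in\{0,1/4\}$. Suppose that $b=a$ and $r=0$ off $U$, while $b/a=1+o(1)$ and $r=-\alpha$ on $U$. Eq. 5 gives

$$\log\lambda(t)=\log\frac{b(t)}{a(t)}+\int_0^t(b-a-r),\qquad \mu=\lambda+\alpha\mathbf 1_U. \tag{9}$$

For large $m$ we have $|\lambda-1|\le0.03$, so both rates lie in $[1/B,B]$. Beyond age $1/10$, $\log\lambda=(\alpha+o(1))|U|$. Moreover, $\bar\mu=1+o(|U|)$ if $\alpha=0$, and $\bar\mu\ge1+|U|/5$ if $\alpha=1/4$. The two cases are thus separated by $c|U|$, both in $\|\cdot\|_1$ for $\lambda$ and in $\bar\mu$.

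*Lower bound in Theorem 3 for $K\ge m^{1/6-\delta}$:* Apply Proposition 9 with $J=\lfloor\min\{K/(3B),1/(10h)\}\rfloor$ and all $r_k=-\alpha$. Condition on the event in its part 2. The two values of $\alpha$ give priors on $\mathcal I_K$ separated by $cJh$, and

$$Jh\asymp\min\{1,K/(m\log m)^{1/3}\}.\qquad■$$

*Lower bound in Theorem 3 for $K\le m^{1/6-\delta}$:* We use the second moment method for sparse signals (20). Take $h=c_1(\log m/m)^{1/3}$ and $J=\lfloor1/(10h)\rfloor$. To *activate* block $k<J$, replace $a$ on that block by the solution of Eq. 4 with $r=-1/4$ and initial value $a(kh)$. There $|b-a|\le Ch$. Activating at most $j=\lfloor(K-1)/2\rfloor$ blocks gives a history in $\mathcal I_K$.

Form $j$ disjoint groups of $\lfloor J/j\rfloor$ blocks, and independently activate one uniformly chosen block in each. Let $\ell_b$ be the likelihood ratio of $b$ to $a$. For two independent draws $b,\tilde b$, Eq. 2 gives

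$$\ell_b\,\ell_{\tilde b}=\ell_{b\tilde b/a}\exp\int\frac{(b-a)(\tilde b-a)}a\,Z\,dt .$$

On $A=\{n\le C_0m\}$, the exponent is at most $Cmh^3$ times the number of shared active blocks. That number is binomial with parameters $j$ and $1/\lfloor J/j\rfloor\le Cjh$. Writing $\bar\ell$ for the prior mean of $\ell_b$, we obtain

$$\mathbb E_a[\bar\ell^{\,2}\mathbf 1_A]\le\exp\big(Cj^2h\,e^{Cmh^3}\big)=1+o(1),$$

provided $c_1$ is small enough that $e^{Cmh^3}\le m^\delta$.

By Eq. 3, $\mathbb E_a[\bar\ell\,\mathbf 1_A]\to1$. Hence $\mathbb E_a(\bar\ell\,\mathbf 1_A-1)^2\to0$, and the total variation distance between the mixture and the unperturbed model tends to zero. By Eq. 9, the separation is at least $cjh\asymp K(\log m/m)^{1/3}$. ■

*Necessity in Theorem 4, part 2:* We use Assouad's argument (18). Take $h=c_2m^{-1/3}$ and $j=\lfloor\min\{(K-1)/2,1/(10h)\}\rfloor$. Activate each of the first $j$ blocks independently with probability $1/2$.

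Switching one block changes $b$ only on that block, so the Kullback–Leibler divergence is at most $Cmh^3\le1/2$ for small $c_2$. By Pinsker's inequality, any rule misclassifies each block with probability at least $1/4$. By Eq. 9, $\mu\le1.03$ on inactive blocks and $\mu\ge1.22$ on active ones. Classify a block by comparing the average of $\hat\mu$ on it with $1.125$. Each mistake contributes at least $0.09h$ to $\|\hat\mu-\mu\|_1$. Therefore $\mathcal R_\mu\ge cjh\ge c\min\{1,Km^{-1/3}\}$. ■

## Appendix B. Proofs of the Upper Bounds

Put $v=p'/p=\lambda(1-p)-\mu$. For histories in $\mathcal I_K$,

$$|v|\le B,\qquad \rho e^{-B}\le p\le1,\qquad \rho e^{-B}/B\le b\le B.$$

We truncate estimates of $v$, $p$, and $b$ to these ranges. Martingales run forward in time, from age 1 to age 0, so that $Z$ is predictable.

**Proposition 10.** *For each $h$ with $1/h$ an integer, there are estimators $\hat b,\hat\lambda,T$ such that, for all $\theta\in\mathcal I_K$,*

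$$\|\hat b-b\|_1+\|\hat\lambda-\lambda\|_1+|T-\bar\mu|\le CKh+\Xi,$$

*where $\Xi\ge0$ and $\mathbb E\,\Xi\le C\big((mh)^{-1/2}+h^{1/2}e^{C/(mh^3)}\big)$.*

*Proof:* For an interval $I$, the Nelson–Aalen statistic $|I|^{-1}\sum_{\tau_i\in I}1/Z(\tau_i)$ (21) has mean $|I|^{-1}\int_Ib$ and variance at most $B/(m|I|)$. Call its truncation $\hat b_I$. Let $\hat b$ equal $\hat b_I$ on each block $I$ of length $h$. Fewer than $2K$ blocks contain a breakpoint, and $|b'|\le C$ on the others. This gives the bound for $\hat b$.

*Step 1: one cell.* Take a frequency $\omega$ and a cell $I$ of length $3d$. Let $I_1,I_2,I_3$ be its thirds, from youngest to oldest. Define

$$\xi(t)=\frac{\omega\,(\mathbf 1_{I_2}-\mathbf 1_{I_1})(t)}{d^2\,\hat b_{I_3}Z(t)},\qquad
W_I=\prod_i\big(1+\mathrm i\,\xi(\tau_i)\big),\qquad
V_I=\frac{\int_{I_2}b-\int_{I_1}b}{d^2\,\hat b_{I_3}} .$$

The statistic $W_I$ is computed from the data. Let $\mathcal F_I$ be generated by the part of the tree older than $I_2$. Then

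$$\mathbb E\big[|W_I|^2\mid\mathcal F_I\big]\le e^{C\omega^2/(md^3)},\qquad \mathbb E[W_I\mid\mathcal F_I]=e^{\mathrm i\omega V_I}. \tag{10}$$

To see this, let $W$ be the running product. Branchings occur at rate $bZ$, so $|W|^2$ has drift $\xi^2bZ|W|^2\le C\omega^2|W|^2/(md^4)$, over a period of length $2d$. Localization and Gronwall's inequality give the first bound, and show that the stopped products are uniformly integrable. The drift of $W$ is $\mathrm i\,\xi bZ\,W$. Since $Z$ cancels, the coefficient $\xi bZ$ is $\mathcal F_I$-measurable. The conditional mean of $W$ therefore solves a linear differential equation, which gives the second identity.

If $I$ contains no breakpoint, then $b'=bv$ and $|b''|,|v'|\le C$ on $I$. Consequently

$$\mathbb E\sup_{t\in I}|V_I-v(t)|\le C\big(d+(md)^{-1/2}\big). \tag{11}$$

*Step 2: summation.* Extend the identity function on $[-B,B]$ to a smooth odd function of period $4B$. Its Fourier series gives

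$$x=\sum_{l\ge1}c_l\sin(\omega_lx)\quad(|x|\le B),\qquad \omega_l=\frac{\pi l}{2B},\qquad \sum_l l^2|c_l|<\infty .$$

At frequency $\omega_l$, use consecutive cells starting from age 0 with $d=lh$, and put

$$\hat\Phi_l(t)=3lh\sum_{I\subset[0,t]}\operatorname{Im}W_I .$$

The difference between $\hat\Phi_l(t)$ and $\int_0^t\sin(\omega_lv)$ has three parts.

- The terms $\operatorname{Im}W_I-\sin(\omega_lV_I)$ are orthogonal by Eq. 10. Their total contribution has mean absolute value at most $(3lh)^{1/2}e^{C/(mh^3)}$.
- Replacing $\sin(\omega_lV_I)$ by $\sin(\omega_lv)$ on cells without breakpoints costs at most $Cl\big(lh+(mh)^{-1/2}\big)$ in mean, by Eq. 11.
- The same replacement on cells with breakpoints, together with the omitted incomplete cell, costs at most $CKlh$ deterministically.

Let $\log\hat p(t)$ be the truncation of $\log\rho+\sum_lc_l\hat\Phi_l(t)$, which is a finite sum. Since $\log p(t)=\log\rho+\int_0^tv$, summing the three bounds shows that $|\log\hat p(t)-\log p(t)|$ obeys a bound of the stated form, uniformly in $t$. Finally, use $\mu=\lambda-b-v$ and take

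$$\hat\lambda=\hat b/\hat p,\qquad T=\int_0^1(\hat\lambda-\hat b)-\log(\hat p(1)/\rho).\qquad■$$

*Upper bound in Theorem 3 for $K\ge m^{1/6+\delta}$:* Take $h\sim C_1(m\log m)^{-1/3}$, with $C_1$ so large that $e^{C/(mh^3)}\le m^{\delta/2}$. Then $\mathbb E\,\Xi\le Cm^{-1/6+\delta/2}\le CKh$. The risks are also bounded by a constant, since the rates are bounded. ■

*Proof of Theorem 5, part 2:* Use the same $h$ with $\delta=1/12$, so that $\mathbb E\,\Xi\to0$. If $c$ is small, then $CKh\le\|\lambda_0-\lambda_1\|_1/8$. Choose the hypothesis whose $\lambda_j$ is closer to $\hat\lambda$ in $L^1$. By Markov's inequality, the error tends to zero. ■

*Sufficiency in Theorem 4, part 2:* On cells of length $3h$, estimate $v$ by truncating $(\hat b_{I_2}-\hat b_{I_1})/(h\hat b_{I_3})$, and use zero on any incomplete cell. The variance bound for $\hat b_I$ gives $\mathbb E\|\hat v-v\|_1\le C(Kh+(mh^3)^{-1/2})$. If $K^3=o(m)$ and $h\sim K^{-1/2}m^{-1/6}$, then $Kh\to0$ and $mh^3\to\infty$. By Proposition 10, $\hat\mu=\hat\lambda-\hat b-\hat v$ is uniformly consistent. ■

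We turn to maximum likelihood. From now on, $a$ is the true pulled rate and $b$ is a candidate. Put $\gamma=(\log m)/m$ and $M(dt)=\sum_i\delta_{\tau_i}(dt)-aZ\,dt$. Let $\mathcal E$ be the event that

$$n\le C_0m\quad\text{and}\quad|M(I)|\le Cm\big(\sqrt{\gamma|I|}+\gamma\big)\ \text{ for every interval }I. \tag{12}$$

For a suitable $C$ and large $m$, $\mathbb P(\mathcal E)\ge1-1/m$. Indeed, a martingale $X$ started at zero with jumps bounded by 1 satisfies $\mathbb P(|X|\ge x,\langle X\rangle\le V)\le2e^{-x^2/(2V+2x)}$ (ref. 22, lemma 2.1). Apply this with $V=Cm|I|$ to the $O(m^2)$ intervals whose endpoints are multiples of $1/m$. Any other interval is sandwiched between two of these (the smaller possibly empty) whose compensators differ by at most $C$.

Write $w=\log(b/a)$. By Eq. 2, an interval $I$ contributes $-mD_I$ to the log likelihood ratio of $b$ to $a$, where

$$D_I=\frac1m\int_I(e^w-1-w)\,aZ\,dt-\frac1m\int_Iw\,dM. \tag{13}$$

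**Lemma 11.** *Let $I=[s,s+h)$. Suppose that $a'=a(g-a)$ and $b'=b(r-b)$ on $I$, with $r$ constant, and that $|\log a|,|\log b|,|g|,|r|$ are bounded by a fixed constant. Put*

$$y(t)=w(s)+(r-g(s))(t-s),\qquad q=\sup_I|y|,\qquad \chi=\sup_I|g-g(s)| .$$

*If $h$ is below a fixed constant $h_0$, then $\sup_I|w-y|\le Ch(q+\chi)$, and on $\mathcal E$,*

$$c\,hq^2-C(h^3\chi^2+\gamma)\le D_I\le C(hq^2+h^3\chi^2+\gamma).$$

*Proof:* We have $w'=r-g-(b-a)$, so $|w'-y'|\le\chi+C|w|$. Gronwall's inequality gives the first claim, and also $\sup_I|w|+\int_I|w'|\le C(q+h\chi)$.

Since $y$ is linear, $\int_Iy^2\asymp hq^2$. For small $h$ it follows that

$$chq^2-Ch^3\chi^2\le\int_Iw^2\le C(hq^2+h^3\chi^2).$$

The first term of Eq. 13 is comparable to $\int_Iw^2$, because $w$ is bounded and $Z\asymp m$. Integration by parts and Eq. 12 bound the second by $C(q+h\chi)(\sqrt{\gamma h}+\gamma)$. Now use $q+h\chi\le C$ and the arithmetic–geometric mean inequality. ■

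**Proposition 12.** *Let $\theta\in\mathcal I_K$, and let $\hat\theta\in\mathcal I_K$ have log likelihood within 1 of the supremum over $\mathcal I_K$. On $\mathcal E$,*

$$\|\hat\lambda-\lambda\|_1+\|\hat\mu-\mu\|_1\le CK\gamma^{1/3}.$$

*Proof:* Partition $[0,1]$ into at most $CK$ intervals, of lengths $h_I\le h_0$, on which both histories are constant. Lemma 11 applies on each, with $g=\lambda-\mu$ and $\chi=0$. Since $\sum_ID_I\le1/m$, we get $\sum_Ih_Iq_I^2\le CK\gamma$.

The candidate's pulled rate $b$ and net rate $r$ therefore satisfy $\|b-a\|_1\le C\sum_Ih_Iq_I\le C\sqrt{K\gamma}$ and, by Hölder's inequality,

$$\|r-g\|_1\le C\sum_I\min\{h_I,q_I\}\le C\sum_I(h_Iq_I^2)^{1/3}\le CK\gamma^{1/3}.$$

Eq. 5 transfers these bounds to $p$ in the uniform norm, and then to $\lambda$ and $\mu$ in $L^1$. ■

The complement of $\mathcal E$ adds at most $C/m$ to the expected error. Thus the risks are at most $CK\gamma^{1/3}$ for every $K$, which completes the proof of Theorem 3. Part 1 of Theorem 4 follows, because $K^3=o(m\log m)$ is equivalent to $K^3/\log K=o(m)$.

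## Appendix C. Proof of Theorem 7

We work on $\mathcal E$, which does not depend on the partition. Put $h_k=t_{k+1}-t_k$ and $\bar h=\max_kh_k$. By Eqs. 4 and 5, the candidates in Definition 6 are parameterized by

$$x_k=(\log b(t_k),r_k)\in[-R,R]^2,\qquad 0\le k<K,$$

subject to $\mu\ge0$. The functions $\log b$, $\log p$, and $\log\lambda$ are uniformly bounded over all candidates. We may therefore assume that $\varepsilon$ is small.

Let $w=\log(b/a)$ and $u=\log(a/p)$. Then $\log\lambda=u+w$ and $u(0)=\log\lambda_0(0)$. The function $u$ is uniformly Lipschitz, and within epochs

$$u'=-w'=g-r+b-a=\mu+g-e^{u+w}+a(e^w-1)\ge g-e^u-C|w|. \tag{14}$$

The likelihood term $D_k$ of epoch $k$ and the increment $\Delta_k=u(t_{k+1})-u(t_k)$ depend only on $x_k$. The epochs interact only through the constraints

$$\mu_k=\exp\Big(u(0)+\sum_{j<k}\Delta_j+w(t_k)\Big)-r_k\ge0. \tag{15}$$

In particular, increasing an increment relaxes every older constraint. Lemma 11 applies on each epoch with $\chi\le Ch_k$. Let $q_k$ be the corresponding value of $q$.

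First compare the fit with the candidate that equals $(\lambda_0(t_k),\mu_0(t_k))$ on epoch $k$. By Eq. 1 and Gronwall's inequality, this candidate is admissible and has $q_k\le C\bar h$. Lemma 11 then shows that the fit satisfies $\sum_kh_kq_k^2\le C(\bar h^2+K\gamma)$. Hence, for the fit,

$$\|w\|_1\le C\varepsilon. \tag{16}$$

Call epoch $k$ *good* if $h_kq_k^2\le C_2(h_k^5+\gamma)$, where $C_2$ is a large constant. By Eq. 14 and Lemma 11, $|\Delta_k|\le C\min\{h_k,q_k+h_k^2\}$. Since $\min\{h,\sqrt{\gamma/h}\}\le\gamma^{1/3}$, every good epoch satisfies

$$|\Delta_k|\le C(h_k^2+\gamma^{1/3}). \tag{17}$$

*Part 1.* The point $x_k^\circ=(\log a(t_k),g(t_k))$ has $q=0$, and its increment satisfies $|\Delta_k^\circ|\le Ch_k^2$. If epoch $k$ is not good, Lemma 11 shows that replacing $x_k$ by $x_k^\circ$ strictly increases the likelihood. This replacement must therefore violate Eq. 15, either in an older epoch or in epoch $k$.

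In the first case $\Delta_k>\Delta_k^\circ\ge-Ch_k^2$. In the second case $g(t_k)>e^{u(t_k)}$, and Eq. 14 gives

$$\Delta_k\ge-Ch_k^2-C\int_{t_k}^{t_{k+1}}|w|.$$

Together with Eqs. 16 and 17, these bounds yield $\sum_k\max\{-\Delta_k,0\}\le C\varepsilon$. Thus $u$ is uniformly within $C\varepsilon$ of a nondecreasing function of age. Since $\hat\lambda=e^{u+w}$, part 1 follows from Eq. 16.

*Part 2.* Suppose that $\hat\mu>0$ on epoch $k$ and on all older epochs. We show that epoch $k$ is good. Drop the subscript from $h_k$ and $q_k$, and let $y$ be as in Lemma 11.

The points $x_k^\circ+s(x_k-x_k^\circ)$ are admissible for $s$ slightly below 1, so $\partial_sD_k\le0$ at $s=1$. The derivative $\dot w=\partial_sw|_{s=1}$ solves $\dot w'=y'-b\dot w$ with $\dot w(t_k)=y(t_k)$. Hence $\sup|\dot w-y|\le Chq$ and $\sup|\dot w|+\int|\dot w'|\le Cq$. With Lemma 11, this gives $w\dot w\ge y^2-Chq^2-Ch^2q$.

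The ratio $(e^w-1)/w$ lies between positive constants. Differentiating Eq. 13 and using Eq. 12, we find

$$0\ge\frac1m\int(e^w-1)\,\dot w\,aZ\,dt-\frac1m\int\dot w\,dM\ge chq^2-Ch^2q^2-Ch^3q-Cq\big(\sqrt{\gamma h}+\gamma\big).$$

Since $h$ is small and $q\le C$, it follows that $hq^2\le C(h^5+\gamma)$. So the epoch is good if $C_2$ is large enough.

The same argument applies to every older epoch. By Eq. 17, $u$ is uniformly within $C\varepsilon$ of $u(t_k)$ on $[t_k,1]$. Eq. 16 completes part 2.

*Part 3.* Fix an interval $I$ and a number $\beta>0$ such that $g\ge\lambda_0(0)+\beta$ on $I$. If $\hat\mu>0$ on every epoch, the proof of part 2 gives $|u-\log\lambda_0(0)|\le C\varepsilon$ on $[0,1]$. Integrating Eq. 14 over $I$ and using Eq. 16 gives $\beta|I|\le C\varepsilon$. This is impossible for small $\varepsilon$. ■

**Data, Materials, and Software Availability.** This study uses no data.
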